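# Projected Gradient Flows on Riemannian Manifolds with Corners: Almost Global Convergence to Local Minimizers for Generic Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— Continuous-time projected gradient descent merges trajectories on the boundary of the feasible set, so a saddle point can attract an open set of initial conditions. This article shows that such behavior is exceptional.**

**We consider $C^2$ objectives with compact sublevel sets, on feasible sets that either satisfy the linear independence constraint qualification (LICQ) or are prox-regular and definable. The objective is perturbed by an arbitrarily small random infinite series. Almost surely, all trajectories then converge exponentially, the basin of a saddle of index $k$ has Hausdorff codimension at least $k$, and all initial points outside a closed set of codimension at least one lead to strict local minimizers. Under LICQ, and if all equilibria are nondegenerate, one may instead keep the objective and perturb the Riemannian metric.**

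**Linear perturbations do not suffice. We construct a surface with one inequality constraint on which an open set of trajectories ends at a nondegenerate saddle, for an open set of linear costs and constraint bounds.**

## I. Introduction

An optimization algorithm that runs in closed loop with a physical system starts wherever the system happens to be. It is therefore not enough to know that local minimizers are stable. One also needs to know from which initial conditions they are reached.

Hauswirth, Bolognani, Hug, and Dörfler [1] proved that projected gradient descent on a constrained subset of a Riemannian manifold approaches the set of equilibria. When the equilibria are isolated, they identified the asymptotically stable ones with the local minimizers. Existence, uniqueness, and irregular domains were later treated in [2], and the stability criteria have counterparts for subanalytic subgradient flows [3]. None of these results bounds the basin of a saddle point.

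Without constraints, strict saddles attract only a null set, because the dynamics pull a local stable manifold back by diffeomorphisms [4]. Projections destroy this argument, and a projected gradient method can converge to a saddle from a set of positive measure [5]. Known guarantees restore invertibility by damping a discrete iteration [6], or inject noise [7], [8]. For regular definable problems they apply after almost every linear perturbation of the objective; see [9] for a failure without regularity. For projected flows on manifolds with corners, Handron [10] imposes transversality as a hypothesis. We are not aware of an analogue of Smale's genericity theorem [11] for these noninvertible flows.

We prove such an analogue for basins of attraction. The feasible set must satisfy LICQ, or be prox-regular and definable, and the $C^2$ objective must have compact sublevel sets. For almost every perturbation of the objective from a sufficiently rich infinite-dimensional family, the flow converges to a strict local minimizer outside a closed set of codimension at least one (Theorem 2). Under LICQ and with nondegenerate equilibria, it suffices to perturb the metric, so the original problem is left unchanged. The underlying dimension bound also covers strictly complementary strict saddles that are degenerate or not isolated (Theorem 1). Finally, an example shows that almost every linear perturbation can fail (Theorem 3).

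Several ingredients are known. Generic nondegeneracy is due to [12], [13], and identification of active manifolds is developed in [14], [15]. Testing transversality against solutions of an adjoint equation is classical [16], [17]. Our notion of "almost every" is in the spirit of prevalence [18], and our covering argument is that of Eilenberg's inequality [19, 2.10.25]. The new step is a transversality estimate that needs neither invertibility nor differentiability of the flow. It allows infinitely many switches of the active constraints, as well as arrival at a saddle in finite time.

Section II collects facts on feasible sets and projected flows. Section III contains the transversality estimate and the convergence theorems. Section IV presents the counterexample.

### A. Notation

We write $|\cdot|$ for Euclidean and operator norms and $\nabla f$ for the Euclidean gradient. Balls are closed, and $\|\cdot\|_B$ is the $C^2$ norm on a ball $B$. The $m$-dimensional Hausdorff measure is $\mathcal H^m$. A set of $\sigma$-finite $\mathcal H^m$ measure has Hausdorff dimension at most $m$. Constants $C$ may change from line to line.

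## II. Preliminaries

### A. Feasible sets and active manifolds

Let $\mathcal M=h^{-1}(0)\subseteq\mathbb R^n$ be a smooth regular level set and let $\mathcal K\subseteq\mathcal M$ be closed. Denote by $T_x\mathcal K$ the Bouligand tangent cone and by $N_x\mathcal K$ its Euclidean polar, and put
$$\Gamma:=\{(x,\nu)\mid x\in\mathcal K,\ \nu\in N_x\mathcal K\}.$$
The set $\mathcal K$ is *prox-regular* if for every ball $B$ there is $C$ such that
$$\nu\cdot(y-x)\le C|\nu||y-x|^2\qquad\text{for }x,y\in\mathcal K\cap B,\ \nu\in N_x\mathcal K.\tag{1}$$
Then $\Gamma$ is closed, $\mathcal K$ is Clarke regular, and its tangent cones are convex [20, Chapter 6].

**Assumption 1.** *The set $\mathcal K$ has dimension $d\ge1$ and is of one of the following types.*

*(a) $\mathcal K=\{x\mid h(x)=0,\ g(x)\le0\}$ with $g$ smooth, and LICQ holds: at every point the gradients of the $h_i$ and of the active $g_j$ are linearly independent.*

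*(b) $\mathcal K$ is prox-regular and definable in an o-minimal structure.*

This assumption is in force throughout. Type (a) is the setting of [1], and such sets are prox-regular [20, Proposition 13.32]. Type (b) includes all closed convex semialgebraic sets. In both cases $\mathcal K$ has $\sigma$-finite $\mathcal H^d$ measure.

**Definition 1.** *A pair $(x,\nu)\in\Gamma$ is* regular *if there is a $C^2$ submanifold $S\subseteq\mathcal K$, called the* active manifold*, such that near $(x,\nu)$ the set $\Gamma$ coincides with*
$$\mathcal N(S):=\{(y,\zeta)\mid y\in S,\ \zeta\perp T_yS\}.$$

The normal bundle $\mathcal N(S)$ is an $n$-dimensional $C^1$ manifold. The next two lemmas are versions of results in [12], [13].

**Lemma 1.** *The pairs in $\Gamma$ that are not regular form an $\mathcal H^n$-null set. For type (a), every strictly complementary pair is regular.*

*Proof.* For type (a), each $\nu\in N_x\mathcal K$ is a unique combination of the gradients of the $h_i$ and the active $g_j$, with nonnegative multipliers for the latter. Strict complementarity means that these are all positive. In that case they stay positive at nearby pairs of $\Gamma$, by linear independence, so the same constraints stay active. They also stay positive at nearby pairs of $\mathcal N(S)$, where $S$ is the face defined by these constraints. Hence the pair is regular. The remaining pairs have a vanishing active multiplier and lie in finitely many manifolds of dimension $n-1$.

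For type (b), partition $\mathcal K$ into finitely many definable $C^2$ manifolds $S_j$ [21]. The part $\Gamma_j$ of $\Gamma$ over $S_j$ is a definable subset of $\mathcal N(S_j)$. Remove from $\Gamma$ all frontiers $\overline{\Gamma_j}\setminus\Gamma_j$, and all points of $\Gamma_j$ that are not in its interior relative to $\mathcal N(S_j)$. These sets have dimension less than $n$ [21], and every remaining pair is regular. □

### B. Equilibria and their index

Let $f\in C^2(\mathbb R^n)$. A point $x\in\mathcal K$ is an *equilibrium* if $(x,-\nabla f(x))\in\Gamma$. It is *regular* if this pair is regular. It is then a critical point of $f|_S$, and its *index* is the number of negative eigenvalues of the Hessian of $f|_S$. A regular equilibrium is *nondegenerate* if this Hessian is nonsingular. None of these notions depends on a Riemannian metric.

**Lemma 2.** *Let $q_1,\dots,q_n$ be $C^2$ functions with independent gradients on an open set $U$. For almost every $a\in\mathbb R^n$, all equilibria of $f_a:=f+\sum a_iq_i$ in $U$ are nondegenerate.*

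*Proof.* Let $J$ be the matrix with columns $\nabla q_i$. Equilibria of $f_a$ in $U$ correspond to solutions in $\Gamma$ of
$$\Phi(x,\nu):=-J(x)^{-1}(\nabla f(x)+\nu)=a.$$
The $C^1$ map $\Phi$ sends the nonregular pairs to a null set, by Lemma 1. The regular pairs are covered by countably many bundles $\mathcal N(S)$. By Sard's theorem in equal dimensions, almost every $a$ is a regular value of each $\Phi|_{\mathcal N(S)}$.

For such $a$, the map $(x,\nu)\mapsto\nabla f_a(x)+\nu$ on $\mathcal N(S)$ has an invertible derivative at its zeros. Variations of $\nu$ span the normal space, while the tangential part of the map is the Euclidean gradient of $f_a|_S$. Hence the Hessian of $f_a|_S$ is nonsingular. □

### C. Projected gradient descent

We represent the metric by a symmetric $C^2$ matrix field $G$ on $\mathbb R^n$ that is positive definite on $\mathcal K$. Every smooth metric on $\mathcal M$ is the restriction of such a field, by a partition of unity. The system studied in [1] is
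$$\dot x=\operatorname*{arg\,min}_{v\in T_x\mathcal K}\ \tfrac12v^TG(x)v+\nabla f(x)\cdot v .$$
Equivalently,
$$G(x)\dot x=-\nabla f(x)-\nu,\qquad \dot x\in T_x\mathcal K,\quad\nu\in N_x\mathcal K,\quad\nu\cdot\dot x=0.\tag{2}$$
A *trajectory* is a locally absolutely continuous curve in $\mathcal K$ that satisfies (2) almost everywhere. Along it,
$$\tfrac{d}{dt}f(x)=-\dot x^TG(x)\dot x.\tag{3}$$

On a closed Clarke regular set with continuous vector field and metric, a trajectory exists locally from every point [2, Theorem 4.2 and Section 5]. By (2), $\dot x$ and $\nu$ are bounded while $x$ stays in a ball. Bounded trajectories therefore extend to all $t\ge0$.

A *perturbation* is a $C^2$ pair $\theta=(\eta,H)$, with $H$ symmetric, which replaces the data by $\tilde f=f+\eta$ and $\tilde G=G+H$. Its *forcing* along an unperturbed trajectory $x$ is
$$b_\theta(t):=\nabla\eta(x(t))+H(x(t))\dot x(t).$$
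With this notation, $x$ satisfies
$$\tilde G(x)\dot x=-\nabla\tilde f(x)-\nu+b_\theta.\tag{4}$$

**Lemma 3.** *For every ball $B$ there is $C$ such that the following holds whenever $\|\theta\|_B$ is small. Let $x$ be an unperturbed and $y$ a perturbed trajectory, both in $B$. Then*
$$|y(t)-x(t)|\le Ce^{Ct}\Big(|y(0)-x(0)|+\int_0^t|b_\theta|\Big).\tag{5}$$
*Moreover, for $\tau\in(0,1]$ and almost every $t\ge\tau$,*
$$|\dot y(t)|^2\le \frac C\tau\big(\tilde f(y(t-\tau))-\tilde f(y(t))\big).\tag{6}$$

*Proof.* Put $w=y-x$ and $V=w^T\tilde G(x)w$. By (1), the normal vectors of the two trajectories satisfy $-w\cdot(\nu_y-\nu_x)\le C|w|^2$. Since the velocities are bounded, (4) gives
$$\dot V\le C|w|^2+2w\cdot\big(\tilde G(y)\dot y-\tilde G(x)\dot x\big)\le CV+C\sqrt V\,|b_\theta|.$$
Grönwall's inequality yields (5).

The same estimate applies to $y$ and its time shifts, with zero forcing. Letting the shift tend to zero gives $|\dot y(t)|\le C|\dot y(s)|$ at points of differentiability with $t-1\le s\le t$. Square this, average over $s\in[t-\tau,t]$, and use (3). □

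In particular, trajectories are unique in forward time, as is known from [2].

## III. Convergence to Local Minimizers

### A. Behavior near regular equilibria

In this subsection $B$ is a ball that contains the equilibrium $x^*$ in its interior. We first need identification of the active manifold, uniformly over perturbations.

**Lemma 4.** *Let $x^*$ be a regular equilibrium with active manifold $S$, and let $\tau\in(0,1]$. There is $\delta>0$ with the following property. If $\|\theta\|_B\le\delta$ and a perturbed trajectory $y$ stays within $\delta$ of $x^*$ on $[t_0,t_1]$, where $t_1>t_0+\tau$, then on $[t_0+\tau,t_1]$ it lies in $S$ and follows the gradient flow of $\tilde f|_S$ for the metric $\tilde G$.*

*Proof.* By (6), $|\dot y|^2\le C\delta/\tau$ almost everywhere on that interval. For small $\delta$, the pair $(y,\nu_y)\in\Gamma$ is thus close to $(x^*,-\nabla f(x^*))$, so it belongs to $\mathcal N(S)$. Since $S$ is locally closed, $y$ lies in $S$ on the whole interval. Pairing (2) with vectors tangent to $S$ gives the gradient equation on $S$. □

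**Lemma 5.** *A nondegenerate equilibrium $x^*$ of index zero is an asymptotically stable strict local minimizer. If $\|\theta\|_B$ and $|y(0)-x^*|$ are small, the perturbed trajectory $y$ converges to a nondegenerate equilibrium of $\tilde f$ of index zero.*

*Proof.* In a chart of $S$, the functions $\tilde f|_S$ are uniformly strongly convex near $x^*$. Their gradient curves that start close to $x^*$ therefore stay close to it and converge to the unique nearby critical point.

Along such a curve, $\nu=-\nabla\tilde f-\tilde G\dot y$ is normal to $S$ and close to $-\nabla f(x^*)$. By regularity, the curve satisfies (2), and its limit is a nondegenerate equilibrium of index zero.

By (5) and Lemma 4, any trajectory that starts near $x^*$ stays near it on $[0,2]$ and lies in $S$ at time $1$. By uniqueness it then coincides with one of these curves. For $\theta=0$ the limit is $x^*$, and (3) gives $f(y(0))>f(x^*)$ whenever $y(0)\ne x^*$. □

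**Lemma 6.** *Suppose that $f|_{\mathcal K}$ has compact sublevel sets and only nondegenerate equilibria. Then every trajectory converges exponentially to an equilibrium. For an equilibrium, index zero, asymptotic stability, local minimality, and strict local minimality are equivalent.*

*Proof.* Trajectories are bounded by (3), and their speed tends to zero by (6). Since $\Gamma$ is closed, all limit points are equilibria. Nondegenerate equilibria are isolated, because nearby equilibria are critical points of $f|_S$. The limit set is connected, so it is a single point $x^*$.

By Lemma 4 the trajectory eventually follows the gradient flow on $S$, where
$$|\dot x|^2\ge c|x-x^*|^2\ge c'(f(x)-f(x^*))$$
with $c,c'>0$. By (3) and (6), the objective gap and the speed decay exponentially. Hence so does $|x-x^*|$.

By (3), an asymptotically stable equilibrium is a local minimizer, and a local minimizer has index zero. Lemma 5 gives the remaining implications. □

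### B. A transversality estimate

Consider a trajectory that converges to a saddle of index $k$. We find $k$ directions of perturbation whose effect can only be offset by a comparable change of the initial point. For $s\in\mathbb R^k$ we write $s\cdot p=\sum s_jp_j$.

**Lemma 7.** *Let a trajectory $x$ converge to a regular equilibrium $x^*$ of index $k\ge1$, and let $B$ be a ball whose interior contains the closure of the trajectory. Let $\mathcal P$ be one of the following spaces:*

- *all perturbations $(\eta,0)$;*
- *all perturbations $(0,H)$, provided that $\mathcal K$ is of type (a) and $x(0)\ne x^*$.*

*Let $\mathcal D\subseteq\mathcal P$ be dense for $\|\cdot\|_B$. Then there are $p_1,\dots,p_k\in\mathcal D$ and $N\in\mathbb N$ such that*
$$|s|\le N\big(|y(0)-x(0)|+\|\theta-s\cdot p\|_B\big)\qquad\text{for all }s\in\mathbb R^k,\tag{7}$$
*whenever $\theta\in\mathcal P$, $\|\theta\|_B\le1/N$, and $y$ is a perturbed trajectory with $\sup_{t\ge0}|y(t)-x(t)|\le1/N$.*

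*Proof.* **Step 1: Setup.** Parametrize $S$ by a $C^2$ map $\sigma$ with $\sigma(0)=x^*$. Put $P=D\sigma$ and $G_S=P^TGP$. The gradient flow on $S$ is
$$\dot u=F(u):=-G_S^{-1}P^T\nabla f,$$
and $F$ is $C^1$. After a linear change of coordinates, $A:=DF(0)$ is diagonal. For some $\mu>0$, its entries $\lambda_1,\dots,\lambda_k$ are at least $3\mu$, and its other entries are nonpositive.

If $x$ reaches $x^*$ in finite time, let $T_0$ be the first such time, and let $\tau\in(0,1]$ be chosen later. Otherwise set $\tau=1$, and take $T_0$ so large that $|x(t)-x^*|$ is less than half the constant of Lemma 4 for $t\ge T_0-1$. In both situations $x=\sigma(u)$ on $[T_0,\infty)$. We may also assume that $A(t):=DF(u(t))$ satisfies $|A(t)-A|\le\mu/4$ there. Put $T=T_0+\tau$.

Write $w=y-x$ and $\Delta=|w(0)|+\|\theta\|_B$, and suppose that $\|\theta\|_B\le\delta$ and $\sup|w|\le\delta$. We use $\varepsilon$ for bounds that tend to zero with $\delta$ when $\tau$ is fixed, and $o(\Delta)$ for terms bounded by $\varepsilon\Delta$. Constants $C$ do not depend on $\tau$ or $\delta$.

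**Step 2: The adjoint identity.** For small $\delta$, Lemma 4 gives $y=\sigma(u+v)$ on $[T,\infty)$. The perturbed field $\tilde F$ on $S$ is within $C\|\theta\|_B$ of $F$ in the $C^1$ norm. Along $u$ we have $\tilde F-F=-\tilde G_S^{-1}P^Tb_\theta$. Hence
$$\dot v=A(t)v-G_S^{-1}P^Tb_\theta+R,\qquad|R|\le\varepsilon(|v|+\|\theta\|_B).\tag{8}$$

We use a standard fact about linear equations on a half-line $[t_0,\infty)$. Let $D$ be diagonal with all $|D_{ii}|\ge\mu$, and let $r$ be bounded. Then $\dot\chi=D\chi+r$ has exactly one bounded solution for each choice of the initial components $\chi_i(t_0)$ with $D_{ii}<0$, and
$$\sup|\chi|\le|\chi(t_0)|+\tfrac2\mu\sup|r|.$$
This follows by integrating those components forward from $t_0$ and the others backward from infinity. By contraction, the statement persists, with the bound doubled, if $D$ is replaced by a function $D(t)$ with $|D(t)-D|\le\mu/4$.

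Apply this to the bounded function $e^{-\mu(t-T)}v$ with $D=A-\mu I$. Absorbing the remainder and using (5), we get
$$|v(t)|\le Ce^{\mu(t-T)}\Delta .$$
Next take $D=2\mu I-A$. This gives $k$ independent solutions $\psi_i$ of $\dot\psi=-A(t)^T\psi$ on $[T_0,\infty)$, with $|\psi_i(t)|\le Ce^{-2\mu t}$. Put $z_i=PG_S^{-1}\psi_i$. Integrating the derivative of $\psi_i\cdot v$ by means of (8) yields
$$\psi_i(T)\cdot v(T)=\int_T^\infty z_i\cdot b_\theta\,dt+o(\Delta).\tag{9}$$

**Step 3: Reduction.** It suffices to find a linear map $\Lambda$ into $\mathbb R^k$, a seminorm $Q$, perturbations $p_j$, and $c>0$ such that
$$|\Lambda\theta|\le Q(\theta)+C|w(0)|+o(\Delta),\tag{10}$$
$$|\Lambda(s\cdot p)|-Q(s\cdot p)\ge c|s|\qquad\text{for all }s.\tag{11}$$
Both $\Lambda$ and $Q$ will be continuous with respect to $\sup_B(|\nabla\eta|+|H|)$. We may therefore construct the $p_j$ with $\eta$ only $C^1$, or $H$ only continuous, and then approximate them by elements of $\mathcal D$, halving $c$.

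With $\theta'=\theta-s\cdot p$, the two inequalities give
$$c|s|\le C'\big(|w(0)|+\|\theta'\|_B\big)+C'\varepsilon|s|,$$
where $C'$ does not depend on $\delta$. For small $\delta$ this is (7).

By (5) and (9), inequality (10) holds for
$$(\Lambda\theta)_i=\int_T^\infty z_i\cdot b_\theta\,dt,\qquad Q(\theta)=C\int_0^T|b_\theta|\,dt.\tag{12}$$
We use this choice in Steps 4 and 5.

**Step 4: The saddle is not reached in finite time.** By uniqueness, $x$ never meets an equilibrium, so $f\circ x$ is strictly decreasing. We claim that $\Lambda$ maps the subspace $\{Q=0\}$ onto $\mathbb R^k$, which gives (11).

If not, some nontrivial combination $z=PG_S^{-1}\psi$ of the $z_i$ satisfies $\int_T^\infty z\cdot b_\theta=0$ whenever $Q(\theta)=0$. The vector $z(t)$ never vanishes. Fix $t_1>T$, and let $\beta\ge0$ be a smooth cutoff with $\beta(x(t_1))=1$. Since $f\circ x$ is strictly monotone, a small support is visited only at times close to $t_1$.

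For metric perturbations, choose a symmetric matrix $H_0$ with $z(t_1)^TH_0\dot x(t_1)>0$. Then $H=\beta H_0$ has $Q=0$ and a positive integral, a contradiction.

For objective perturbations, note that $z^TG\dot x=\psi\cdot F(u)$ is constant in time and tends to zero. Thus $z(t_1)$ is not parallel to $\dot x(t_1)$. Near $t_1$ the trajectory is an embedded $C^1$ arc, so some $C^1$ function $\ell$ vanishes on this arc and has $\nabla\ell\cdot z>0$ at $t_1$. Take $\eta=\beta\ell$. Its forcing is $\beta\nabla\ell$, which gives the same contradiction.

**Step 5: Finite arrival time, objective perturbations.** Now $A(t)=A$, and we may take $z_i(t)=e^{-\lambda_i(t-T_0)}z_i(T_0)$. Choose vectors $a_j$ with $z_i(T_0)\cdot a_j=\delta_{ij}$. Let $\beta$ be a smooth cutoff equal to $1$ near the origin, and set
$$p_j(x)=\beta\Big(\frac{x-x^*}{\rho}\Big)\,a_j\cdot(x-x^*).$$
Then $(\Lambda p_j)_i=\delta_{ij}e^{-\lambda_i\tau}/\lambda_i$.

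The gradients of the $p_j$ are bounded independently of $\rho$. Since $x(t)\ne x^*$ for $t<T_0$, dominated convergence gives $\limsup_{\rho\to0}Q(p_j)\le C\tau$. Choosing first $\tau$ and then $\rho$ small proves (11).

**Step 6: Finite arrival time, metric perturbations.** Keep $z_i$ and $a_j$ from Step 5. Here $T_0>0$ and $b_\theta=0$ after $T_0$, so the perturbation must act before the arrival.

For $x$ near $x^*$, let $X_i(x)$ be the Euclidean projection of $z_i(T_0)$ onto the common kernel of $Dh(x)$ and of those $Dg_j(x)$ for which $g_j(x^*)=0$. By LICQ, $X_i$ is smooth and $X_i(x)\perp N_x\mathcal K$ for $x\in\mathcal K$. Also $X_i(x^*)=z_i(T_0)$, since this vector is tangent to $S$.

Pair (4) with $X_i(x)$, pair the perturbed equation (2) with $X_i(y)$, and subtract. For small $\tau<T_0$ this gives
$$\tfrac d{dt}\big(X_i(x)^T\tilde G(x)w\big)=-X_i(x)\cdot b_\theta+O(|w|)\qquad\text{on }[T_0-\tau,T].$$
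At time $T$, the differentiated quantity equals $e^{\lambda_i\tau}\psi_i(T)\cdot v(T)+o(\Delta)$, which is $o(\Delta)$ by (9). Integrating and using (5), we obtain (10) with
$$(\Lambda\theta)_i=\int_{T_0-\tau}^{T_0}X_i(x)\cdot b_\theta\,dt,\qquad Q(\theta)=C\int_0^{T_0-\tau}|b_\theta|\,dt+C\tau\int_0^{T_0}|b_\theta|\,dt.$$

Consider the forcing that equals $\tau^{-1}\sum s_ja_j$ on $(T_0-\tau,T_0)$ and vanishes elsewhere. For it these expressions are $s+O(\tau|s|)$ and $O(\tau|s|)$. Fix $\tau$ small. Then (11) follows once we know that the forcings $H(x)\dot x$ are dense in $L^1([0,T_0];\mathbb R^n)$.

On $[0,T_0]$ the curve $x$ is injective and $\dot x\neq0$ almost everywhere. By Tietze's theorem, $H\circ x$ ranges over all continuous symmetric matrix functions on this interval. If $\zeta\in L^\infty$ annihilates all forcings, then $\zeta\dot x^T+\dot x\zeta^T=0$ almost everywhere, so $\zeta=0$. Density follows from the Hahn–Banach theorem. □

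### C. Random objectives and random metrics

Let $\mathbb P$ be the product of uniform distributions on the compact space $\Xi=[-1,1]^{\mathbb N}$. We consider perturbations
$$\omega_\xi=\sum_j\xi_jq_j,\qquad\xi\in\Xi.$$

**Assumption 2.** *The $q_j$ are $C^2$ on $\mathbb R^n$. For every ball $B$, $\sum_j\|q_j\|_B<\infty$ and their span is dense in the corresponding space $C^2(B)$. One of the following models is used.*

*(O) The $q_j$ are real-valued, $\sum_j\sup_{\mathcal K}|q_j|<\infty$, and the data are $(f+\omega_\xi,G)$.*

*(M) The set $\mathcal K$ is of type (a), the $q_j$ take values in the symmetric matrices, $\sum_j|q_j(x)|<\lambda_{\min}(G(x))$ on $\mathcal K$, and the data are $(f,G+\omega_\xi)$.*

For compact $\mathcal K$ one can take sufficiently small multiples of the monomials, times basis matrices in model (M). For noncompact $\mathcal K$ one also multiplies by a sequence of cutoffs. The perturbation can thus be made arbitrarily small.

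Let $W_k(\xi)$ be the set of initial points whose trajectory converges to a regular equilibrium of index $k$. In model (M), the equilibria themselves are excluded from $W_k(\xi)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $f\in C^2$, and let $\mathcal A\subseteq\mathcal K$ have $\sigma$-finite $\mathcal H^m$ measure, where $m\ge0$. Then, for almost every $\xi$ and all $k\ge1$, the set $\mathcal A\cap W_k(\xi)$ has $\sigma$-finite $\mathcal H^{m-k}$ measure if $k\le m$, and is empty if $k>m$.*

*Proof.* Fix $k$. We may assume $\mathcal H^m(\mathcal A)<\infty$. Let $\mathcal D$ consist of the finite rational combinations of the $q_j$.

To each pair $(x_0,\xi)$ with $x_0\in W_k(\xi)$, apply Lemma 7 with the data given by $\xi$ and a ball $B$ of integer radius about the origin. Only countably many triples $(B,p,N)$ occur. Both $C^2(B)$ and the space of convergent continuous curves with the uniform norm are separable. The pairs can therefore be divided into countably many classes such that, within a class:

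- the triple $(B,p,N)$ is fixed;
- trajectories differ by at most $1/N$ at all times;
- perturbations differ by at most $1/N$ in $\|\cdot\|_B$.

By (7), any two members of a class satisfy
$$|s|\le N\big(|x_0'-x_0|+\|\omega_{\xi'}-\omega_\xi-s\cdot p\|_B\big)\qquad\text{for all }s.\tag{13}$$
This inequality passes to the closure $Y$ of the class, which is compact in $(\mathcal K\cap B)\times\Xi$. It suffices to prove the claim for the slices $Y_\xi=\{x_0\mid(x_0,\xi)\in Y\}$.

Let $v_1,\dots,v_k$ be finitely supported coefficient sequences of $p_1,\dots,p_k$. They are independent, by (13) applied to two equal pairs. For $Z\subseteq\mathcal K$, consider the compact set
$$E(Z)=\{\xi\mid Y_\xi\cap\overline Z\ne\emptyset\}.$$
If $\xi,\xi'\in E(Z)$ and $\xi'-\xi=\sum s_jv_j$, then (13) gives $|s|\le N\operatorname{diam}Z$. Fubini's theorem along the span of the $v_j$ yields
$$\mathbb P(E(Z))\le C(\operatorname{diam}Z)^k.\tag{14}$$

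For each $l$, cover $\mathcal A$ by nonempty sets $Z_{li}$ of diameters $r_{li}\le1/l$, with $\sum_ir_{li}^m\le C$ uniformly in $l$. Here $0^0=1$. If $k>m$, then
$$\mathbb P\Big(\bigcup_iE(Z_{li})\Big)\le Cl^{m-k}\to0,$$
so $\mathcal A\cap Y_\xi$ is almost surely empty.

If $k\le m$, the random variables $\sum_i\mathbf 1_{E(Z_{li})}\,r_{li}^{m-k}$ have bounded expectations by (14). By Fatou's lemma, their lower limit is almost surely finite. Up to a normalizing constant, it bounds $\mathcal H^{m-k}(\mathcal A\cap Y_\xi)$. □

We can now prove the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $f\in C^2$ have compact sublevel sets on $\mathcal K$. In model (M), assume also that all equilibria of $f$ are nondegenerate. Then the following are true.*

(1) *For almost every $\xi$, each initial point has a unique trajectory on $[0,\infty)$, and it converges exponentially to a nondegenerate equilibrium. The asymptotically stable equilibria are exactly the local minimizers, and these are strict.*

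(2) *For almost every $\xi$, the basin of each equilibrium of index $k\ge1$ has $\sigma$-finite $\mathcal H^{d-k}$ measure. The initial points that do not lead to a local minimizer form a closed set of $\sigma$-finite $\mathcal H^{d-1}$ measure.*

(3) *Fix $x_0\in\mathcal K$, which in model (M) must not be a nonminimizing equilibrium. For almost every $\xi$, the trajectory from $x_0$ converges to a strict local minimizer.*

*Minimizers refer to $f+\omega_\xi$ in model (O) and to $f$ in model (M).*

*Proof.* In model (O), $\omega_\xi$ is bounded on $\mathcal K$, so the sublevel sets remain compact. By density, $\mathbb R^n$ is covered by countably many open sets on each of which some $n$ of the $q_j$ have independent gradients. The pairs $(x,\xi)$ for which $x$ is an equilibrium that fails to be nondegenerate form a closed set, so the corresponding events are measurable. Lemma 2 and Fubini's theorem show that almost surely all equilibria are nondegenerate. In model (M) this holds by assumption. Lemma 6 now gives (1).

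For (2), apply Theorem 1 with $\mathcal A=\mathcal K$. The equilibria are countable, and their indices are at most $d$. The basins of the minimizers are open by Lemma 5 and (5).

For (3), apply Theorem 1 with $\mathcal A=\{x_0\}$ and $m=0$. □

The conclusion is also generic in the topological sense.

**Corollary 1.** *Let $\mathcal K$ be compact and satisfy Assumption 1, and fix $G$ and $2\le r\le\infty$. For a residual set of $f\in C^r(\mathbb R^n)$, in the compact-open $C^r$ topology, all initial points outside a compact set of Hausdorff dimension at most $d-1$ lead to strict local minimizers.*

*Proof.* Let $Z(f)$ be the set of initial points that do not lead to a nondegenerate equilibrium of index zero. By Lemma 5 and (5), the set of pairs $(x_0,f)$ with $x_0\in Z(f)$ is closed. Since $\mathcal K$ is compact, an open cover of $Z(f)$ also covers $Z(f')$ for $f'$ near $f$.

For each $j\in\mathbb N$, the objectives for which $Z(f)$ has an open cover with $\sum_i(\operatorname{diam}U_i)^{d-1+1/j}<1/j$ thus form an open set. It is dense by Theorem 2, applied with small multiples of monomials. Intersect these sets over $j$. □

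*Remark* 1. The exponent $d-k$ is optimal. For $\mathcal K=\mathcal M$, it is the dimension of the stable manifold of a nondegenerate saddle of index $k$.

*Remark* 2. Under the rank condition of [1, Corollary 2], the feedback law of that paper generates the trajectories of (2), so Theorem 2 applies to the closed loop. That corollary also asserts convergence to a minimizer from every point other than a nonminimizing equilibrium. Taken literally, this overlooks the stable manifolds of saddles. Part (3) in model (M) is a valid replacement: with nondegenerate equilibria, the assertion holds for each such point and almost every metric. The exceptional set of metrics depends on the point.

## IV. Linear Perturbations Do Not Suffice

By Lemma 2, almost every linear perturbation makes all equilibria nondegenerate. Without inequality constraints, almost every trajectory then converges to a minimizer. We show that a single inequality constraint can make this false.

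The constraint first merges an open set of trajectories onto a tangent line of a parabola. A twisted strip then translates this line by a vector that does not depend on the cost. Finally, the line meets an involute of the translated parabola, which is orthogonal to all the relevant tangent lines.

### A. A strip that translates gradient lines

Index the standard basis $e_k$ of $\mathbb R^3$ and the components $c_k$ of a vector $c$ periodically by $k\in\mathbb Z$. Let $f(x)=-c\cdot x$ with $c$ near $c^\circ=(1,1,1)$, and use the induced Euclidean metric.

Choose a smooth function $\rho$ with $0\le\rho'\le1$, $\rho(s)=0$ for $s\le-1$, and $\rho(s)-\rho(-s)=s$. An even mollification of $\max(s,0)$ will do. Put $L=10$, $o_0=0$, and $o_{k+1}=o_k+L(e_k+e_{k+1})$, and define the cylinders
$$\Sigma_k(s,u)=o_k-\rho(-s)e_{k-1}+ue_k+\rho(s)e_{k+1}.$$
We call the part $|s|\le1$ the $k$-th *bend*. Consecutive cylinders overlap in a plane $\Pi_k$, since
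$$\Sigma_k(s,u)=\Sigma_{k+1}(u-L,s-L)\qquad\text{for }s\ge1,\ u\le L-1.$$

On $\Sigma_k$, gradient descent reads
$$\dot u=c_k,\qquad\dot s=\frac{c_{k-1}\rho'(-s)+c_{k+1}\rho'(s)}{\rho'(-s)^2+\rho'(s)^2}>0.$$
The time $t_k$ needed to cross the bend therefore depends only on $c$ and on $k$ modulo $3$.

Suppose that an orbit enters the bend at $\Sigma_k(-1,u_k)$. After the bend it travels in $\Pi_k$ for the time $(L-1-u_k)/c_k-t_k$. It enters the next bend at $\Sigma_{k+1}(-1,u_{k+1})$, where
$$\frac{u_{k+1}}{c_{k+1}}=\kappa_k-\frac{u_k}{c_k},\qquad\kappa_k=(L-1)\Big(\frac1{c_k}-\frac1{c_{k+1}}\Big)-t_k.\tag{15}$$

For $c=c^\circ$, all $t_k$ equal one number $t^\circ\in[1,2]$, and $u_k=-t^\circ/2$ solves (15). We call the resulting curve the *reference orbit*. Its planar segments have length greater than $8$. It is embedded, because $c^\circ\cdot x$ strictly increases along it.

Take the arc of this orbit that consists of the segments in $\Pi_0,\dots,\Pi_6$ and the six bends between them. Thin neighborhoods of it in the cylinders glue to an embedded smooth disc. Inside a tubular neighborhood of this disc, choose a smooth closed three-ball whose boundary contains a slightly smaller disc around the arc. Let $\mathcal M$ be that boundary. It is a compact surface and a regular level set of a smooth function.

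Since $\kappa_{k+3}=\kappa_k$, three steps of (15) form a reflection of the real line, and the next three steps repeat the same reflection. Hence $u_7=u_1$ for every $c$. Moreover, $\Sigma_{k+6}=\Sigma_k+4Lc^\circ$. This proves the following.

**Lemma 8.** *For $c$ near $c^\circ$, a gradient orbit close to the reference orbit that follows a line $\ell$ in $\Pi_0$ follows the line $\ell+4Lc^\circ$ in $\Pi_6$.*

### B. An open basin for a saddle

**Theorem 3.** *On the surface $\mathcal M$ there are a smooth function $g$ and nonempty open sets $\mathcal C\subset\mathbb R^3$, $\mathcal I\subset\mathbb R$, and $\mathcal U\subset\mathcal M$ with the following property. For all $c\in\mathcal C$ and $\gamma\in\mathcal I$, the set $\mathcal K_\gamma=\{x\in\mathcal M\mid g(x)\le\gamma\}$ satisfies LICQ and contains $\mathcal U$. For the objective $-c\cdot x$ and the induced metric, all trajectories from $\mathcal U$ reach the same nondegenerate equilibrium of index one in finite time.*

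*Proof.* Use orthonormal coordinates $(z,y)$ in $\Pi_0$, centered at the midpoint of the reference segment, with the $z$-axis in the direction of motion. Translate them by $4Lc^\circ$ to $\Pi_6$. In both planes the descent direction is a positive multiple of $(1,\alpha)$, where $\alpha\to0$ as $c\to c^\circ$. Put $a_0=(0,0)\in\Pi_0$ and $a_1=(-1,0)\in\Pi_6$.

Near $a_0$, set $g=-y-z^2/2$.

Near $a_1$, the lines $y=\alpha z+\alpha^2/2$ form a foliation. The line through $(z,y)$ has slope
$$\vartheta(z,y)=-z-\sqrt{z^2+2y}.$$
Since $\vartheta_z+\vartheta\vartheta_y=0$, the unit field $(1,\vartheta)/\sqrt{1+\vartheta^2}$ is curl-free. It is thus the gradient of a function $W$ with $W(a_1)=0$. Define $g$ near $a_1$ by the implicit equation $W(z,y+g)=g$. This is possible because $W_y(a_1)=0$, and locally
$$g\le\gamma\iff W(z,y+\gamma)\le\gamma.$$

Both local definitions are negative on the reference arc strictly between $a_0$ and $a_1$. Extend $g$ smoothly by a partition of unity so that it is negative on this entire open arc.

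Fix a small $\epsilon>0$, and let $\mathcal U$ be a small neighborhood of $(-\epsilon,-\epsilon^2/4)\in\Pi_0$. For $(c,\gamma)$ close to $(c^\circ,0)$, every trajectory from $\mathcal U$ meets the parabola $g=\gamma$ at a point with $z<-\alpha$. There $(1,\alpha)\cdot\nabla g=-z-\alpha>0$. The trajectory therefore slides along the parabola, with $\dot z$ bounded away from zero, until $z=-\alpha$. It then continues along the tangent line
$$y+\gamma=\alpha z+\alpha^2/2,\tag{16}$$
on which $g=\gamma-(z+\alpha)^2/2\le\gamma$. This curve satisfies (2), so by uniqueness it is the trajectory.

Away from $a_0$ and $a_1$, the trajectory stays close to the reference arc and the constraint is inactive. By Lemma 8 it arrives in $\Pi_6$ on the line (16). Along this line, the gradient of $W(z,y+\gamma)$ is the unit vector in the direction of motion. The trajectory thus meets the boundary $W(z,y+\gamma)=\gamma$ near $a_1$, in finite time and at a right angle. The meeting point is an equilibrium with a positive multiplier, so it is regular.

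At $(c,\gamma)=(c^\circ,0)$ we have $W_z(a_1)=1$ and $W_{yy}(a_1)=-1$. The boundary is $z=-1+y^2/2+O(y^3)$, and $f=\text{const}-\sqrt2\,z$. The second derivative of $f$ along the boundary is therefore $-\sqrt2$. It remains negative for nearby $(c,\gamma)$, so the equilibrium is nondegenerate of index one.

Finally, the regular values of $g|_{\mathcal M}$ are dense by Sard's theorem and open by compactness. Take for $\mathcal I$ an interval of regular values sufficiently close to $0$. □

By Lemma 2, for each $\gamma\in\mathcal I$ and almost every $c\in\mathcal C$, all equilibria of this example are nondegenerate. Nondegeneracy and random initialization together therefore do not ensure convergence to a minimizer. In particular, the perturbation of the metric in model (M) of Theorem 2 cannot be omitted.

## V. Conclusion

For objectives with compact sublevel sets, on feasible sets that satisfy LICQ or are prox-regular and definable, a small random perturbation of the objective makes projected gradient descent converge to strict local minimizers outside a closed set of codimension at least one. Under LICQ and nondegeneracy, a random metric achieves this without changing the optimization problem. Linear perturbations can fail, even when the constraint bound is perturbed as well.

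Our positive results use infinitely many random coefficients, and our counterexample is nonconvex. We leave open whether polynomial perturbations of a fixed degree always suffice, and whether linear ones suffice on convex sets with the Euclidean metric.
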